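# Sharp Error Rates and Thresholds for Label Propagation on the Partially Labelled Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Propagation (LP) is a standard method for graph-based semi-supervised learning. Saha et al. studied it on the Partially Labelled Stochastic Block Model (PLSBM), obtaining a sufficient condition for failure, a necessary condition for exact recovery, and a conjecture on partial recovery. We determine what LP achieves in all three senses. Suppose that the expected number of labelled neighbours of a node diverges. We compute the limiting accuracy of LP, and show that its error rate is $\exp(-(1+o(1))\Lambda)$ whenever an explicit exponent $\Lambda$ diverges. The number of communities is any constant. The connectivity matrix, label noise and regularisation may vary with the size of the graph, and the fraction of labelled nodes may vanish. Above the connectivity threshold, $\Lambda$ also gives the sharp threshold for 100% accuracy at every label volume. Whenever a constant fraction of nodes is unlabelled, the exponent of LP is strictly smaller than the information-theoretic one.

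## 1 Introduction

Graph-based semi-supervised learning (G-SSL) classifies the nodes of a graph from labels on some of them. LP [Zhu et al., 2003; Zhu, 2005] does so by smoothing the labels along the edges. A user of LP would like to know how many errors it will make with a given graph, number of labels and level of label noise.

[Saha et al., 2020] approach this question through an equivalence, due to [Yamaguchi and Hayashi, 2017], between maximum likelihood and a discrete version of LP with known community sizes. Their Theorem 2 gives a condition under which every algorithm fails. Their Theorem 3 gives a necessary condition for exact recovery of two symmetric communities, and their Conjecture 1 proposes its analogue for partial recovery. These conditions are one-sided, and they do not distinguish LP from an optimal estimator.

Optimal estimators are now well understood. Sharp results are available without labels [Abbe and Sandon, 2015; Yun and Proutiere, 2016], and exact recovery with side information is settled in [Saad and Nosratinia, 2018; Asadi et al., 2026]. There are also sharp analyses of spectral clustering [Zhang, 2023], and of spectral and graph-convolutional classifiers with a constant fraction of labels [Wang and Wang, 2024].

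Less is known about LP and its relatives. [Bonald and de Lara, 2023] analyse a diffusion classifier on the expected graph. The closest works on random graphs are [Avrachenkov and Dreveton, 2019], who prove that Label Spreading has vanishing error with a constant fraction of labels, and [Avrachenkov and Dreveton, 2024], who allow fewer and noisy labels and give an error bound inversely proportional to the degree for a related relaxation. We know of no earlier matching upper and lower bounds for the error of LP.

This paper contributes the following (see Table 1).

- We compute the limiting accuracy of LP (§4).
- We find the sharp threshold for 100% accuracy, and prove that the known necessary condition is not sufficient for LP (§5).
- We find the error exponent of LP with its exact constant, including for vanishing label fractions, nearly uninformative labels and sub-logarithmic degrees (§6).
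- We make the results explicit for two communities (§7).

The technical proofs are given in full in the appendices.

| Source | Estimator | Constant error | Vanishing error | No error |
|---|---|---|---|---|
| Present work | LP | limiting value | sharp exponent | sharp threshold |
| [Saha et al., 2020] | any / maximum likelihood | sufficient condition for failure | conjecture, $K=2$ | necessary condition, $K=2$ |
| [Avrachenkov and Dreveton, 2019; 2024] | relatives of LP | upper bound | polynomial upper bound | – |
| [Asadi et al., 2026] | optimal | – | – | sharp threshold |

Table 1: Guarantees on partially labelled block models.

## 2 Background

### 2.1 Label Propagation

Let $G$ be a graph on $[n]$ with adjacency matrix $A$, degrees $d_i$ and Laplacian $L=\mathrm{diag}(d_i)-A$. Node $i$ shows a label $y_i\in\{0\}\cup[K]$, where $0$ means unlabelled. Put $X'_{ik}=\mathbf 1\{y_i=k\}$.

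**Definition 1 (LP).** Given $\lambda>0$, LP minimises
$$\frac12\sum_i\|X'_i-Y_i\|^2+\frac\lambda2\sum_{i,j}A_{ij}\|Y_i-Y_j\|^2$$
over $Y\in[0,1]^{n\times K}$, and assigns node $i$ to the largest coordinate of $Y_i$. Ties count as errors.

This is LP as defined in [Saha et al., 2020, §2.1]. With $\kappa=1/(2\lambda)$, the minimiser is $\kappa(\kappa+L)^{-1}X'$. The matrix $(\kappa+L)^{-1}$ is symmetric and entrywise nonnegative, with row sums $1/\kappa$.

For $k\ne l$, let $v^{kl}(y)=\mathbf 1\{y=k\}-\mathbf 1\{y=l\}$ and $v^{kl}_i=v^{kl}(y_i)$, and define $g^{kl}$ by
$$(\kappa+L)g^{kl}=(\kappa+d)v^{kl},\tag{1}$$
where $d$ is the degree scale introduced next. A node $i$ of community $k$ is misclassified exactly when $g_i^{kl}\le0$ for some $l\neq k$.

### 2.2 Partially Labelled Stochastic Block Model

**Definition 2 (PLSBM).** The communities $x_i$ are independent and uniform on $[K]$. Given them, all edges and labels are independent. The edge $ij$ is present with probability $(d/n)B_{x_ix_j}$, where $B$ is symmetric. Each node is labelled with probability $\epsilon$. A label is correct with probability $1-\alpha$, and is otherwise uniform on the other $K-1$ values.

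**Standing assumptions.** The number $K\ge2$ and a constant $C_0$ are fixed. The parameters $d,B,\epsilon,\alpha,\lambda$ may depend on $n$ arbitrarily, subject to
$$C_0^{-1}\le B_{kl}\le C_0,\qquad d\to\infty,\qquad d=n^{o(1)},\qquad \lambda\le e^{o(\min\{d,\log n\})}.$$
In particular, every constant or vanishing $\lambda$ is allowed. We write
$$V=\epsilon d,\qquad \tau=\kappa/d,\qquad \Delta_k=\frac1K\sum_lB_{kl},\qquad \Delta=\min_k\Delta_k .$$
Thus $V$ is the order of the expected number of labelled neighbours. The letters $c,C$ denote positive constants that may change from line to line, and "whp" means with probability tending to 1.

## 3 Preparation

### 3.1 The Exponent of LP

The *type* of node $i$ is $t_i=(x_i,y_i)$. Let $\rho$ be its law, and set $\mu_k(m,y)=B_{km}\rho(m,y)$. A node of community $k$ has about $d\mu_k(t)$ neighbours of type $t$. The mean-field version of (1) is
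$$\phi^{kl}(m,y)=\frac{(1+\tau)v^{kl}(y)+u_m}{\tau+\Delta_m},\qquad u_m=\sum_t\mu_m(t)\phi^{kl}(t).\tag{2}$$
This is a linear system in $u_1,\dots,u_K$. It has a unique solution because $\tau>0$ makes it a sup-norm contraction. Define
$$\Psi^{kl}_y(s)=d\Big[s(1+\tau)v^{kl}(y)+\sum_t\mu_k(t)\big(1-e^{-s\phi^{kl}(t)}\big)\Big],$$
$$\Lambda(k,y)=\min_{l\ne k}\,\sup_{s\ge0}\Psi^{kl}_y(s),\qquad \Lambda=\min_k\Lambda(k,0).\tag{3}$$

We drop the superscript $kl$ when it is clear. Let $(L_Bz)_m=\frac1K\sum_{m'}B_{mm'}(z_m-z_{m'})$. On vectors with zero sum, $L_B$ has eigenvalues at least $1/C_0$.

**Lemma 1.** We have
$$\sum_t\rho\phi=0,\qquad |u_m|\le C\epsilon,\qquad |\phi(m,y)|\le C(\mathbf 1\{y\ne0\}+\epsilon),\qquad \sum_{t:\phi(t)<0}\rho\phi^2\ge c\epsilon .$$
Consequently $\Psi''\le-cV$ on $[0,\infty)$, and
$$\Lambda\le\min\{CV,\ (\Delta-c)d\}.\tag{4}$$

*Proof.* Multiply (2) by $(\tau+\Delta_m)\rho(m,y)$ and sum. Symmetry of $B$ gives $\tau\sum\rho\phi=(1+\tau)\sum\rho v=0$. The vectors $\tilde\phi,\tilde v$ of within-community averages satisfy $(\tau+L_B)\tilde\phi=(1+\tau)\tilde v$, and $|\tilde v_m|\le\epsilon$. Hence $\tilde\phi$ and $u$ are $O(\epsilon)$, and (2) gives the bound on $|\phi|$.

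If $\epsilon$ is below a small constant $\epsilon_0$, the types with $y=l$ have $\phi\le-c$ and total mass $\epsilon/K$, which gives the fourth claim. If $\epsilon\ge\epsilon_0$, then (2) gives $\sum\rho|\phi|\ge c\sum\rho|v|=2c\epsilon/K$. Half of this sum comes from $\{\phi<0\}$, and Cauchy–Schwarz gives the claim.

For $s\ge0$ we get $-\Psi''(s)=d\sum\mu_k\phi^2e^{-s\phi}\ge cV$. As $\Psi_0'(0)=du_k\le CV$, this yields $\Lambda\le CV$. The set $\{\phi<0\}$ has mass at least $c\epsilon$ and contributes nonpositively to $\Psi_0$, so $\Lambda\le(\Delta-c\epsilon)d$. These two bounds imply (4). □

### 3.2 Success and Failure of LP

Let $n_t$ be the number of nodes of type $t$, and $\mathrm{Err}_t$ the number of them that LP misclassifies. Our main measure is $\mathrm{Err}=\sum_k\mathrm{Err}_{(k,0)}$, the number of errors on unlabelled nodes. Statements about $\mathrm{Err}$ assume that $n_u:=(1-\epsilon)n\to\infty$. Labelled nodes are included in Corollary 2.

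### 3.3 Outline of the Results

We compare LP with the score
$$S_i^{kl}=(\kappa+d)v_i^{kl}+\sum_jA_{ij}\phi^{kl}(t_j),$$
which, given the types, is a sum of independent variables. Call a sequence $T\to\infty$ *admissible* if $T=O(\min\{V,\log n\})$ and either $\limsup(T/d-\Delta)<0$ or $\liminf\tau>0$.

**Proposition 1.** Let $V\to\infty$ and let $t=(k,y)$ be a type.

1. There are numbers $Z_i>0$ such that whp all but a vanishing fraction of the nodes of type $t$ satisfy $|Z_ig_i^{kl}-S_i^{kl}|\le V^{3/8}$ for all $l\ne k$.
2. Let $T$ be admissible and $\eta>0$ be fixed. Then whp $\mathrm{Err}_t\le n_te^{-\min\{\Lambda(t),T\}+\eta T}$. If $\Lambda(t)\le T$, then whp also $\mathrm{Err}_t\ge\lfloor n_te^{-\Lambda(t)-\eta T}\rfloor$.

Appendix A gives the proof. The difficulty is that, for constant $\lambda$, the maximum principle bounds $g$ only by $O(d)$, while its typical size on unlabelled nodes is $O(\epsilon)$. The graph may also be disconnected. We therefore need to control atypical values of $g$ down to exponentially small sets of nodes.

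## 4 Failure & the Limiting Accuracy

For each $k$, let $(N^{kl})_{l\ne k}$ be a Gaussian vector with means $d\sum_t\mu_k\phi^{kl}$ and covariances $d\sum_t\mu_k\phi^{kl}\phi^{kl'}$. Put
$$\delta_n=\frac1K\sum_k\Pr\Big(\min_{l\ne k}N^{kl}\le0\Big).$$

**Theorem 1.** If $\epsilon d\to\infty$, then $\mathrm{Err}/n_u-\delta_n\to0$ in probability.

*Proof.* Condition on types with $|n_t-n\rho(t)|\le n^{2/3}$ and $n_{(k,0)}\sim n_u/K$, which hold whp. For a node of type $(k,0)$, the vector $(S_i^{kl})_l$ is a sum of independent bounded terms. Its mean and covariance are those of $(N^{kl})_l$ up to $o(1)$. By Lemma 1, each coordinate has variance of order $V$.

Pass to a subsequence on which the covariances divided by $V$ converge, and the means divided by $\sqrt V$ converge in $[-\infty,\infty]$. The central limit theorem gives
$$\Pr(\min_lS_i^{kl}\le0)=\Pr(\min_lN^{kl}\le0)+o(1),\qquad \Pr(|S_i^{kl}|\le V^{3/8})=o(1).$$
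By Proposition 1(1), $\mathrm{Err}_{(k,0)}$ is whp within $o(n_u)$ of the number of such nodes with $\min_lS_i^{kl}\le0$. The scores of two nodes share only one edge variable, so that number has variance $O(n_u+n_u^2d/n)=o(n_u^2)$. □

**Discussion.** For two symmetric communities with logarithmic degrees, the failure condition of [Saha et al., 2020] applies asymptotically only when the within- and between-community rates coincide. Theorem 1 identifies the accuracy of LP as $100(1-\delta_n)\%+o(1)$. In particular, LP can perform at chance level on graphs whose communities are exactly recoverable (§7).

## 5 Exact Recovery & the Threshold for 100% Accuracy

**Theorem 2.** Suppose that $\epsilon d\to\infty$ or that $\liminf d\Delta/\log n>1$. Fix $\eta\in(0,1)$.

1. If $\Lambda\ge(1+\eta)\log n_u$, then whp $\mathrm{Err}=0$.
2. If $\Lambda\le(1-\eta)\log n_u$, then whp $\mathrm{Err}\ge1$.

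*Proof.* In case 1, (4) shows that $T=(1+\eta)\log n_u$ is admissible. Proposition 1(2), with a small $\eta'$, gives $\mathrm{Err}\le2n_ue^{-(1-\eta')T}<1$ whp.

In case 2, we may pass to a subsequence on which $V$ is bounded or diverges. Bounded $V$ is treated in Appendix B. If $V\to\infty$, take $T=\max\{\Lambda,\min\{V,\log n_u\}^{1/2}\}$. This is admissible by (4), and is at most $\log n_u$. Applying Proposition 1(2) to a type attaining $\Lambda$ gives $\mathrm{Err}\ge\lfloor n_u^{\eta/2}/(2K)\rfloor\ge1$ whp. □

The information-theoretic benchmark is
$$D_+=\min_{k\ne l}\max_{0\le s\le1}\frac1K\sum_m\big((1-s)B_{km}+sB_{lm}-B_{km}^{1-s}B_{lm}^{s}\big).$$
For fixed $B$, $d=\log n$ and $\epsilon$ bounded away from 1, exact recovery of the partition is possible if $D_+>1$ and impossible if $D_+<1$ [Abbe and Sandon, 2015; Asadi et al., 2026].

**Corollary 1 (LP is strictly suboptimal).** Let $B$ be fixed with distinct rows, and let $\limsup\epsilon<1$. Then $\limsup\Lambda/d<D_+$, for every $\alpha$ and every allowed $\lambda$.

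*Proof.* Pass to a subsequence on which $\epsilon$, $\rho$ and all $\phi^{kl}$ converge. If $\epsilon\to0$, use (4). Otherwise work with the limits, on the support of the limiting $\rho$.

For a positive vector $z$, let $H_k(z)=\sum_t(z\log(z/\mu_k)-z+\mu_k)$. The inequality $z\log(z/\nu)-z+\nu\ge0$ with $\nu=\mu_ke^{-s\phi}$ gives
$$\sum_t\mu_k(1-e^{-s\phi})\le H_k(z)+s\langle z,\phi\rangle .$$
The same inequality holds at finite $n$, with $z$ extended by zero. It therefore suffices to find $k,l,z$ with $H_k(z)<D_+$ and $\langle z,\phi^{kl}\rangle<0$.

Let $k,l$ and $s\in(0,1)$ attain $D_+$, and put $z^*=\mu_k^{1-s}\mu_l^s$. Stationarity in $s$ gives $H_k(z^*)=H_l(z^*)=D_+$. Since $\phi^{lk}=-\phi^{kl}$, we may assume $\langle z^*,\phi^{kl}\rangle\le0$.

The gradient of $H_k$ at $z^*$ has coordinates $s\log(B_{lm}/B_{km})$. It is nonzero and does not depend on $y$. For some $m$, however, both $(m,0)$ and $(m,k)$ are in the support, and by (2) $\phi^{kl}$ differs on them. So the gradient and $\phi^{kl}$ are linearly independent, and a small step from $z^*$ strictly decreases both $H_k$ and $\langle\cdot,\phi^{kl}\rangle$. □

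**Discussion.** For two symmetric communities, $D_+>1$ is the condition $(\sqrt a-\sqrt b)^2>2$ in Theorem 3(1) of [Saha et al., 2020]. For LP, Theorem 2 replaces it by a strictly stronger condition that is also sufficient. By (4), when $\epsilon$ is bounded away from 1, LP needs order $\log n$ labelled neighbours per node to make no errors.

## 6 Partial Recovery & the Error Exponent

**Theorem 3 (Main theorem).** If $\Lambda\to\infty$, then for every fixed $\eta>0$, whp
$$\big\lfloor n_ue^{-(1+\eta)\Lambda}\big\rfloor\le\mathrm{Err}\le n_ue^{-(1-\eta)\Lambda}.$$

*Proof.* By (4), $T=\min\{\Lambda,2\log n\}$ is admissible. Also $n_{(k,0)}\sim n_u/K$ whp. Along indices with $T=\Lambda$, apply Proposition 1(2) with $\eta/2$, using all types $(k,0)$ for the upper bound and a type attaining $\Lambda$ for the lower bound. Along the other indices, the proposition gives $\mathrm{Err}=0$ whp, and the asserted lower bound is 0. □

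The next corollary includes the labelled nodes. It applies, for example, when every node is labelled and LP is used to remove noise.

**Corollary 2 (All nodes).** Suppose that $\epsilon d\ge c\log n$, and that $d\Delta\ge(1+c)\log n$ or $\tau\ge c$. Put $\Lambda_{\rm all}=\min_t\{\Lambda(t)-\log\rho(t)\}$ and fix $\eta>0$. If $\Lambda_{\rm all}\ge(1+\eta)\log n$, then whp LP classifies all $n$ nodes correctly. If $\Lambda_{\rm all}\le(1-\eta)\log n$, then whp it makes $n^{1+o(1)}e^{-\Lambda_{\rm all}}$ errors.

*Proof.* Apply Proposition 1(2) with the admissible sequence $T=(1+c/2)\log n$. Types with $\Lambda(t)>T$ have no errors whp. For the others, use $n_t\le n\rho(t)\log n$, which holds whp. This proves the upper bounds. In the second case, the minimising type has $\Lambda(t)\le T$ and $n\rho(t)\ge n^\eta$. Hence $n_t\sim n\rho(t)$ whp, and the lower bound applies. □

## 7 Two Symmetric Communities

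Let $K=2$, $B_{11}=B_{22}=a$ and $B_{12}=b$. Solving (2) shows that $\phi^{12}$ is proportional to $v(y)+\gamma$ on community 1 and to $v(y)-\gamma$ on community 2, where
$$\gamma=\frac{\epsilon(1-2\alpha)(a-b)}{2(\tau+b)}.$$
With $M(s)=e^{s\gamma}\big(1-\epsilon+\epsilon(1-\alpha)e^s+\epsilon\alpha e^{-s}\big)$, we obtain
$$\Lambda=\frac d2\,\sup_{s\ge0}\big\{a+b-aM(-s)-bM(s)\big\}.\tag{5}$$

**Limiting accuracy.** If $\epsilon d\to\infty$, Theorem 1 gives accuracy
$$\Phi\left((1-2\alpha)(a-b)\,\frac{2\tau+a+b}{2(\tau+b)}\sqrt{\frac{\epsilon d}{2(a+b)}}\right)+o(1),$$
where $\Phi$ is the standard normal distribution function. The variance has been simplified using the fact that $\gamma=o(\epsilon)$ whenever the argument stays bounded. So LP is at chance level when $\epsilon d(1-2\alpha)^2(a-b)^2\to0$.

**Vanishing label fraction.** Fix $a>b$, $\alpha<1/2$ and $\lambda$, and let $\epsilon\to0$. Put $a'=(1-\alpha)a+\alpha b$ and $b'=a+b-a'$. The maximiser in (5) is bounded by Lemma 1, so expanding in $\epsilon$ gives $\Lambda\sim I\epsilon d$, where
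$$I=\sup_{s\ge0}\Big\{\frac{(1-2\alpha)(a-b)^2}{4b}\,s+\frac{a'}2(1-e^{-s})+\frac{b'}2(1-e^s)\Big\}.$$
The last two terms describe a vote among labelled neighbours, and the first is the gain from propagation. If $d\gg\log n$, the sharp threshold for 100% accuracy on unlabelled nodes is $n\log n/(Id)$ labels.

**An example.** Take $d=\log n$, $a=6$, $b=1$, $\epsilon=0.2$, $\alpha=0$ and constant $\lambda$. Then $D_+\approx1.05$, so exact recovery is possible. But (5) gives $\Lambda\approx0.80\log n$, so LP makes about $n^{0.20}$ errors.

## 8 Conclusion

We have determined the limiting accuracy, the error exponent and the exact recovery threshold of LP from a single $K$-dimensional linear system. The results concern LP itself, and make no claim about the discrete estimator with known community sizes. They do not cover bounded degrees or dense graphs, and for bounded $\epsilon d$ they address only exact recovery.

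## Appendix A: Proof of Proposition 1

We adapt several standard tools: Cheeger's argument, in the form of a weak Poincaré inequality [Röckner and Wang, 2001]; De Giorgi's level-set iteration; leave-one-out analysis, as in [Abbe et al., 2020]; and Cramér's change of measure.

We condition on types with $|n_t-n\rho(t)|\le n^{2/3}$ for all $t$, which holds whp. All estimates are uniform over such types. Fix $k\ne l$ and write $\phi_j=\phi(t_j)$. The average of a vector $z$ is $\bar z$, and $\|z\|$ is its Euclidean norm. We write $A(S,U)$ for the number of edges between disjoint sets, and $A(S)$ for the number inside $S$.

### A.1 Expansion

Fix $0<c_1<1/(2C_0)$ and put $n_0=ne^{-(\Delta-c_1)d}$.

**Lemma 2.** There are $c,C>0$ such that for every fixed integer $R\geq 2$ there is $\delta>0$ for which, whp, the following hold in $G$ and in every $G-i$.

- (a) $A(S,S^c)\ge cd|S|$ if $n_0\le|S|\le n/2$.
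- (b) $A(S,U^c)\ge cd|S|$ if $S\subseteq U$, $n_0\le|S|\le\delta n$ and $|U|\le R|S|$.
- (c) $A(S)\le Cd|S|$ for every $S$.

*Proof.* We work first in $G$, with $s=|S|$. If $s\le\delta_0n$ for a small constant $\delta_0$, then $\mathbb EA(S,S^c)\ge(\Delta-c_1/4)ds$. Choosing $\theta$ large and then $c$ small gives
$$\Pr\big(A(S,S^c)\le3cds\big)\le e^{3c\theta ds-(1-e^{-\theta})\mathbb EA(S,S^c)}\le e^{-(\Delta-c_1/2)ds}.$$
For $s\ge n_0$ there are at most $(en/s)^s\le e^{s+(\Delta-c_1)ds}$ sets, so the union bound is $o(1)$. For $\delta_0n\le s\le n/2$ the mean is at least $ds/(2C_0)$. For small $c$ the failure probability is then $e^{-\Omega(dn)}$, which beats $2^n$. This proves (a) with $3c$.

There are at most $(en/s)^{(R+1)s}$ disjoint pairs $S,S'$ with $|S'|=Rs$. For small $\delta$ and $s\le\delta n$,
$$\Pr\big(A(S,S')\ge cds\big)\le\Big(\frac{eC_0Rs}{cn}\Big)^{cds}\le\Big(\frac s{en}\Big)^{cds/2}.$$
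The union bound is $o(1)$ since $d\to\infty$. Taking $S'\supseteq U\setminus S$ proves (b) with $2c$. Similarly $\Pr(A(S)\ge Cds)\le(s/(en))^{Cds}$ for large $C$, which proves (c). Finally, deleting a node lowers the counts in (a) and (b) by at most $s\le cds$. □

**Lemma 3.** Let $L'$ be the Laplacian of $G$ or of some $G-i$, and assume (a) and (c). If $(\kappa+L')z=r$, then
$$\|z-\bar z\mathbf 1\|\le C\|r\|/d+C\sqrt{n_0}\,\|z\|_\infty .$$
The last term can be omitted if $n_0\le1$.

*Proof.* Let $z_*$ be a median of $z$. Let $p$ be $(z-z_*)_+$, truncated from above at its $\lceil n_0\rceil$-th largest value. Every nonempty set $\{p^2>\theta\}$ with $\theta\ge0$ has size in $[n_0,n/2]$. Integrating (a) and (c) over $\theta$ gives, with sums over edges,
$$cd\|p\|^2\le\sum|p_j^2-p_{j'}^2|,\qquad \sum\min\{p_j,p_{j'}\}^2\le Cd\|p\|^2 .$$
We have $|p_j^2-p_{j'}^2|=(p_j-p_{j'})^2+2|p_j-p_{j'}|\min\{p_j,p_{j'}\}$. Cauchy–Schwarz therefore gives $d\|p\|^2\le Cp^\top L'p\le Cz^\top L'z$. The same applies to $(z_*-z)_+$.

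Each truncation alters fewer than $n_0$ entries, each by at most $2\|z\|_\infty$. Hence
$$\|z-\bar z\mathbf 1\|^2\le\|z-z_*\mathbf 1\|^2\le Cz^\top L'z/d+Cn_0\|z\|_\infty^2,$$
with no last term if $n_0\le1$. To finish, use $z^\top L'z\le\langle r,z-\bar z\mathbf 1\rangle$. □

### A.2 The Graph with One Node Removed

For the rest of Appendix A, assume $V\to\infty$. Given $i$, let $L'$ be the Laplacian of $G-i$, and define on $[n]\setminus\{i\}$
$$\Gamma=(\kappa+L')^{-1},\qquad g'=(\kappa+d)\Gamma v,\qquad f=g'-\phi .$$

**Lemma 4.** Fix $R$, and let $\omega\to\infty$ with $\omega\le V^{1/4}$. Whp the following hold for all $i$, with $C$ independent of $R$.

- (i) $\|f\|^2\le\omega\epsilon n/d$.
- (ii) $\operatorname{tr}\Gamma\le Cn/d$.
- (iii) There is a set $W$ with $|W|\le2n_0$ such that, for all integers $\nu\ge0$,
$$\#\{j\notin W:|f_j|>C(\nu+1)\}\le R^{-\nu}\,\#\{j:|f_j|>1\}.$$
If $\liminf\tau>0$, we can take $W=\emptyset$.
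- (iv) $|\sum_{j:x_j=m}f_j|\le C\omega n/d$ for every community $m$.

*Proof.* (i) In $G$, the residual $r=(\kappa+d)v-(\kappa+L)\phi$ has entries
$$r_j=(\kappa+d)v_j-\kappa\phi_j-\sum_{j'}A_{jj'}(\phi_j-\phi_{j'}).$$
By (2) and Lemma 1, $\mathbb Er_j=O(dn^{-1/3})$ and $\operatorname{Var}r_j\le Cd(\phi_j^2+\epsilon)$. So $\mathbb E\|r\|^2\le CVn$, and whp $\|r\|^2\le\sqrt\omega\,Vn$. The residual $r'=(\kappa+L')f$ in $G-i$ differs from $r$ by $O(1)$ in each entry. Hence $\|r'\|^2\le C\sqrt\omega\,Vn$ for all $i$.

Moreover $\|f\|_\infty\le C+d/\kappa=e^{o(d)}$, and $|\bar f|=|(1+d/\kappa)\bar v-\bar\phi|\le n^{-1/3+o(1)}$. Since $\epsilon\ge1/d$ and $n_0=ne^{-\Omega(d)}$, Lemma 3 proves (i).

(ii) Apply Lemma 3 to $z=\Gamma\sigma$, where $\sigma$ is a vector of independent uniform signs. We have $\|z\|_\infty\le1/\kappa$ and $\bar z=\bar\sigma/\kappa$. Therefore
$$\operatorname{tr}\Gamma=\mathbb E_\sigma\langle\sigma,z\rangle\le Cn/d+C\sqrt{nn_0}/\kappa+1/\kappa\le C'n/d .$$

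(iii) If $\liminf\tau>0$, then $f$ is bounded and the claim is immediate. Otherwise let $U_\nu=\{j:g'_j>\|\phi\|_\infty+1+2\nu/c\}$, with $c$ from Lemma 2. Then $U_0\subseteq\{f>1\}$, which has size $o(n)$ by (i). Summing the equation for $g'$ over $U_{\nu+1}$ gives
$$(\kappa+d)|U_{\nu+1}|\ge\kappa|U_{\nu+1}|+(2/c)\,A(U_{\nu+1},U_\nu^c),$$
because every edge leaving $U_{\nu+1}$ contributes positively. By Lemma 2(b), either $|U_{\nu+1}|<n_0$ or $|U_{\nu+1}|<|U_\nu|/R$. Put into $W$ the first $U_\nu$ of size less than $n_0$, and repeat for $-g'$. As $\phi$ is bounded, (iii) follows.

(iv) Let $\chi$ be the indicator of community $m$. The entry $(L\chi)_j$ has mean $d(L_B)_{x_jm}+O(dn^{-1/3})$ and variance $O(d)$. As in (i), whp, for all $i$, the vector $L'\chi$ is within distance $\sqrt{\omega dn}$ of $(d(L_B)_{x_jm})_j$.

Next, $\langle\chi,r\rangle$ has mean $O(dn^{2/3})$ and variance $O(dn)$, and deleting $i$ changes it by $O(d+d_i)$. So whp $\langle\chi,r'\rangle=O(dn^{2/3})$ for all $i$.

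Let $F\in\mathbb R^K$ list the community sums of $f$. From $\langle(\kappa+L')\chi,f\rangle=\langle\chi,r'\rangle$ and (i), we get $d\|(\tau+L_B)F\|\le C\omega n$. The spectral gap of $L_B$ and the bound $|\sum_mF_m|\le n^{2/3+o(1)}$ finish the proof. □

Let $\mathcal G_i$ be the event that (i)–(iv) hold for $i$. It depends only on $G-i$, so it is independent of the neighbourhood $N$ of $i$. We choose $W$ as a function of $G-i$.

### A.3 Restoring the Node

**Lemma 5.** There are $Z_i>0$ and numbers $0\le h_j\le\min\{1,\sum_{j'\in N}\Gamma_{jj'}\}$, not depending on $k,l$, such that
$$D_i:=Z_ig_i-S_i=\sum_{j\in N}(1-h_j)f_j-\sum_{j\in N}h_j\phi_j .$$

*Proof.* Let $P=\kappa+L'+\operatorname{diag}(\mathbf 1_N)$ and $h=P^{-1}\mathbf 1_N$. The matrix $P^{-1}$ is nonnegative and $P(\mathbf 1-h)=\kappa\mathbf 1$, so $0\le h\le1$. Rearranging $Ph=\mathbf 1_N$ gives $h_j=\sum_{j'\in N}\Gamma_{jj'}(1-h_{j'})$.

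Extend $h$ by $h_i=1$. Then $(\kappa+L)h$ vanishes off $i$, and equals $Z_i=\kappa+\sum_{j\in N}(1-h_j)$ at $i$. Pairing (1) with $h$ gives
$$Z_ig_i=(\kappa+d)v_i+\sum_{j\in N}(1-h_j)g'_j.$$
Subtracting $S_i$ proves the claim. □

**Lemma 6.** Condition on $G-i$ and assume $\mathcal G_i$.

- (a) $\mathbb E|D_i|\le C\omega$.
- (b) Let $T$ be admissible, $w=\sqrt{TV}$ and $\omega=o(T)$. If $c_1$ is small enough, there is $c_2>0$ with the following property. For every fixed $\zeta>0$ and all sufficiently large fixed $R$, we have $\Pr(|D_i|>\zeta w)\le e^{-(1+c_2)T}$ for large $n$.

*Proof.* (a) By (iv) and (i), $\sum_Nf_j$ has mean $O(\omega)$ and variance $O(\omega)$, and $\mathbb E\sum_Nf_j^2=O(\omega)$. By (ii),
$$\mathbb E\sum_Nh_j\le\frac{C_0d}n\operatorname{tr}\Gamma+\Big(\frac{C_0d}n\Big)^2\frac n\kappa\le C.$$
Combine these bounds with Lemma 5 and $|h_jf_j|\le h_j+f_j^2$.

(b) Put $\beta_j=|f_j|+\|\phi\|_\infty\min\{1,\Gamma_{jj}\}$. By Lemma 5,
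$$|D_i|\le\sum_{j\in N}\beta_j+C\sum_{j\in N}\min\Big\{1,\sum_{j'\in N\setminus\{j\}}\Gamma_{jj'}\Big\}.\tag{6}$$

*The exceptional set.* We have $\Pr(N\cap W\ne\emptyset)\le2C_0de^{-(\Delta-c_1)d}$, and the probability is 0 if $\liminf\tau>0$. By admissibility, it is at most $e^{-(1+2c_2)T}$ for small $c_1$ and some $c_2\in(0,1/2)$.

*The first sum in (6).* By (i) and (ii),
$$\sum_j\beta_j\le(n/d)\big(\sqrt{\omega V}+C\big)=o(nw/d).$$
Take $s=6T/(\zeta w)$. Since $T=O(V)$, this is bounded by a constant $s_0$. If $R>2e^{Cs_0}$, summing over the layers in (iii) gives
$$\sum_{j\notin W}(e^{s\beta_j}-1)\le s\sum_{j\notin W}\beta_je^{s_0\beta_j}\le C's\sum_j\beta_j=o(nT/d).$$
Hence $\mathbb E\exp(s\sum_{N\setminus W}\beta_j)\le e^{o(T)}$, and $\Pr(\sum_{N\setminus W}\beta_j>\zeta w/2)\le e^{-3T+o(T)}$.

*The second sum in (6).* With probability at least $1-n^{-d}$ we have $|N|\le p:=d\log n$. Call distinct nodes $j,j'$ *close* if $\Gamma_{jj'}>p^{-2}$. Pairs that are not close contribute at most 1 in total. Each node has at most $p^2/\kappa\le n^{o(1)}$ close partners.

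Fix an integer $q$, and suppose that at least $2q$ members of $N$ have a close partner in $N$. Two-colour a spanning forest of the closeness graph on these members. The larger colour class supplies $q$ members of $N$, each close to one of $q'\le q$ other members. The expected number of such configurations is at most
$$\sum_{q'\le q}n^{q'}(q'p^2/\kappa)^q(C_0d/n)^{q+q'}\le n^{-q+o(1)}.$$
Since $T=O(\log n)$, this is at most $e^{-2T}$ for large fixed $q$. Outside these events, the second term of (6) is at most $C(2q+1)=o(w)$. Adding the probabilities proves (b). □

### A.4 Counting Errors

**Lemma 7.** Let $i$ have type $(k,y)$, and put $\Psi=\Psi_y^{kl}$ and $J=\sup_{s\ge0}\Psi(s)$. Let $T$ be admissible and $w=\sqrt{TV}$. For each $\eta>0$ there is $\zeta>0$ such that, for large $n$,
$$\Pr(S_i\le\zeta w)\le e^{-\min\{J,T\}+\eta T}.$$
If $J\le T$, then also $\Pr(S_i<-\zeta w)\ge e^{-J-\eta T}$.

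*Proof.* Uniformly for bounded $s\ge0$, we have $\log\mathbb Ee^{-sS_i}=-\Psi(s)+o(1)$, since the error is $O(dn^{-1/3}+d^2/n)$. Under the law tilted by $e^{-sS_i}$ the edges remain independent, and $S_i$ has mean $\Psi'(s)+o(1)$ and variance $O(V)=o(w^2)$.

Let $s_*$ maximise $\Psi$ on $[0,\infty)$. Since $\Psi''\le-cV$, we have $\Psi(s)\ge cVs^2/2$ on $[0,s_*]$. Choose $s\le s_*$ with $\Psi(s)=\min\{J,T\}$. Then $s\le C\sqrt{T/V}$, so $s$ is bounded and $sw\le CT$. Markov's inequality for $e^{-sS_i}$ gives the first bound when $\zeta$ is small.

For the second bound, Chebyshev's inequality suffices if $\Psi'(0)\le-2\zeta w$. Otherwise choose $s>0$ with $\Psi'(s)=-2\zeta w$. Then $s\le s_*+2\zeta w/(cV)\le C\sqrt{T/V}$. Under the tilted law, $S_i\in(-3\zeta w,-\zeta w)$ with probability at least $1/2$. Undoing the tilt gives
$$\Pr(S_i<-\zeta w)\ge\tfrac12e^{-\Psi(s)-3\zeta sw-o(1)}\ge e^{-J-\eta T}$$
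for small $\zeta$. □

*Proof of Proposition 1.* Whp all the events $\mathcal G_i$ hold. So, when counting nodes with large $|D_i|$, it suffices to count those that also satisfy $\mathcal G_i$. Part 1 follows from Lemma 6(a) with $\omega=V^{1/4}$ and Markov's inequality.

For part 2, take $\omega=\min\{T,V\}^{1/4}$. Apply Lemma 7 with a constant $\eta'$ much smaller than $\eta$ and $c_2$, and then choose $R$ as in Lemma 6(b). A misclassified node has $S_i\le\zeta w$ or $|D_i|>\zeta w$ for some $l$. Lemmas 6(b) and 7 and Markov's inequality give the upper bound.

For the lower bound we may assume $n_te^{-\Lambda(t)-\eta T}\ge1$. Choose $l$ attaining $\Lambda(t)$, and let $Q$ count the nodes of type $t$ with $S_i<-\zeta w$. Then $\mathbb EQ\ge n_te^{-\Lambda(t)-\eta'T}\to\infty$.

The events for two nodes $i,i'$ are independent given $A_{ii'}$. Changing that edge changes each score by $O(1)$, so each conditional probability is at most $\Pr(S_i\le\zeta w)$. The covariance of the two events is therefore at most $(C_0d/n)e^{-2\Lambda(t)+2\eta'T}$. Thus
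$$\frac{\operatorname{Var}Q}{(\mathbb EQ)^2}\le\frac1{\mathbb EQ}+\frac{C_0d}ne^{4\eta'T}\to0$$
for small $\eta'$, because $T=O(\log n)$.

By Lemma 6(b) and $\Lambda(t)\le T$, whp only $o(\mathbb EQ)$ nodes of type $t$ have $|D_i|>\zeta w$. Every other node counted by $Q$ has $g_i<0$. Hence whp $\mathrm{Err}_t\ge\mathbb EQ/2\ge n_te^{-\Lambda(t)-\eta T}$. □

## Appendix B: Boundedly Many Labelled Neighbours

We complete Theorem 2 by showing that $\mathrm{Err}\ge1$ whp when $V=O(1)$ and $\liminf d\Delta/\log n>1$.

Let $n_L$ be the number of labelled nodes. In addition to the conditioning of Appendix A, assume $\xi:=n_Ld/n\le C$ and $|\sum_jv^{kl}_j|\le\sqrt{n_L}\log n$ for all $k\neq l$. Both hold whp. If $n_L=0$, every node is tied. Otherwise let $l$ be a most frequent label and take any $k\ne l$.

Choose $c_1$ so that $n_0\le1$. By Lemma 2(a) and Chernoff's bound, whp all degrees lie in $[cd,Cd]$. We also use [Lei and Rinaldo, 2015, Theorem 5.2]: if edges are independent with probabilities $O(d/n)$ and $d\ge c\log n$, then whp $\|A-\mathbb EA\|\le C\sqrt d$ in operator norm.

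Put $\psi_j=(\kappa+d)v_j/(\kappa+d_j)$ and $z=g-\psi$. Then $|\psi_j|\le C|v_j|$, and $\psi_j\le-c_3$ on nodes labelled $l$, for a constant $c_3>0$. Also $(\kappa+L)z=A\psi$, and
$$\|A\psi\|\le C\sqrt{dn_L}+Cdn_L/\sqrt n\le C'\sqrt{dn_L}.$$
Since $\bar z=(1+d/\kappa)\bar v-\bar\psi$, we have $\sqrt n|\bar z|\le C\sqrt{n_L/d}$. Lemma 3 now gives $\|z\|^2\le Cn_L/d$.

At an unlabelled node $i$,
$$(\kappa+d_i)g_i=(A\psi)_i+((A-\mathbb EA)z)_i+((\mathbb EA)z)_i .$$
The third term is at most $C\sqrt\xi$. The second term has squared norm $O(n_L)$, so it exceeds $c_3/2$ at only $O(n_L)$ nodes.

Pass to a subsequence on which $\xi$ converges. If its limit is 0, put $q=1$. Otherwise take a constant integer $q$ with $c_3(q-1/2)>C\sqrt\xi$. Consider the unlabelled nodes of community $k$ that have at least $q$ neighbours labelled $l$ and none labelled $k$. In both cases their number is binomial with mean at least $cn\xi=cdn_L$. As $d\to\infty$, whp one of them lies outside the $O(n_L)$ exceptional nodes. That node has $g_i<0$ and is misclassified. □
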